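# Stochastic Volterra harvesting with time-changed Lévy noise and a Harris criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether noise lowers the fishing effort at which a population with Volterra memory collapses. The memory kernel is positive and of order $(1+t)^{-1-\alpha}$. The noise is a multiplicative Lévy noise satisfying second moment conditions, run on an arbitrary stationary ergodic clock with integrable rate. The answer is governed by a first-passage constant $\lambda_*\in[0,\infty]$ of the clock. For $\alpha\ge 1/2$, the critical effort is lowered if and only if $\lambda_*>0$. For $\alpha<1/2$, it is lowered by noise of every strength if and only if $\lambda_*=\infty$, and for Gaussian noise the variance needed to lower it is of order $1/\lambda_*$. No mixing is assumed. We apply the criterion to long-run optimal harvesting and to Lévy-driven and lognormal clocks.

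## 1 Introduction

Di Nunno and Giordano [11] describe a fish stock by a stochastic Volterra equation with time-changed noise. The Volterra term represents memory, and the time-change represents the clustering of environmental shocks. Their maximum principles concern a fixed horizon, while sustainability, which motivates the model, is a long-run matter. We study how memory and clustering affect it.

We take their harvesting dynamics in convolution form, with jumps and a crowding coefficient $c_0\ge0$:
$$
X(t)=X_0+\int_0^t\big(r(t-s)-Ku(s)-c_0X(s)\big)X(s)\,ds+\int_0^tX(s-)\,dM(s). \tag{1.1}
$$
Here $X_0>0$, $u\ge0$ is the effort, $K>0$ is the catchability, and $M$ is a time-changed Lévy martingale. The growth rate is $r(t)=r(0)+\int_0^tk(s)\,ds$, where the integrable kernel $k\ge0$ describes delayed recruitment. Put $r_\infty=r(\infty)$.

Without noise, a constant effort exhausts the stock when $Ku>r_\infty$. With noise the threshold becomes $r_\infty-\pi$, and we call $\pi\ge0$ the *price of the noise*. Without memory, $\pi$ is the Itô correction, which in the Gaussian case is half the mean variance rate. It is positive for every nonzero noise and is insensitive to clustering. See [2, 14] for long-run harvesting without memory, and [3] for resolvents with long memory.

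Memory changes this picture. Suppose that $k(t)\asymp(1+t)^{-1-\alpha}$ and that the noise satisfies the moment conditions of Section 2. To each stationary ergodic clock with integrable rate we attach an *effective rate* $\lambda_*$, which depends on nothing else. Theorem 2.5 gives the following classification.

| | $\lambda_*=0$ | $0<\lambda_*<\infty$ | $\lambda_*=\infty$ |
|---|---|---|---|
| $\alpha\ge1/2$ | $\pi=0$ | $\pi>0$ | $\pi>0$ |
| $0<\alpha<1/2$ | $\pi=0$ | $\pi=0$ for weak noise, $\pi>0$ for strong noise | $\pi>0$ |

Clustering therefore acts in two opposite ways. Long calm periods can remove the price of an arbitrarily strong noise, and rare storms can give a price to an arbitrarily weak one. For example, let the rate be the exponential of a stationary Gaussian process with nonnegative covariance tending to zero. Then, for every $\alpha$ and every noise strength, the price is positive exactly when the covariance is integrable.

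The linear part of (1.1) is a continuous-time disordered pinning model, and $\pi$ is the gap between its quenched and annealed critical points. For independent environments and regularly varying kernels, the role of $\alpha=1/2$ is known as the Harris criterion. It was established in [1, 10, 13], among other works, and completed by Berger and Lacoin [6]. For a constant clock, our table is the continuous-time form of this theory. Lacoin and Sohier [18] showed that heavy-tailed independent weights move the threshold.

For dependent environments, the results we know of require a particular structure, such as finite range [20] or a renewal construction [9]. Closest to our calm regime is Berger [5]. He showed that large favourable regions push the critical point to its smallest possible value, and he proved a converse when correlations are monotone. Our contribution is a necessary and sufficient criterion for every ergodic time-change, including the marginal exponent. In addition, Theorem 3.3 requires no regular variation of the kernel.

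As in [11], we work under the filtration enlarged by the whole clock. From Junk and Lacoin [15, 16], who treat directed polymers in independent environments, we take the idea of using bursts of growth that are rare under the original law and frequent under the size-biased law. Their Corollary 2.10 in [16] is the polymer analogue of Theorem 3.3 for a constant clock. We turn this idea into an estimate for a frozen clock path, and we produce the bursts either by hypercontractivity or from storms. The opposite direction uses the rare-stretch strategy of [7].

Section 2 sets up the model and states the criterion. Its sufficient and necessary parts are proved in Sections 3 and 4. Section 5 returns to optimal harvesting and treats examples.

## 2 The noise, the memory and the effective rate

Let $\lambda^B,\lambda^H$ be nonnegative measurable processes indexed by $\mathbb R$. Either may vanish identically. Put $\lambda=\lambda^B+\lambda^H$ and $\Lambda(\Delta)=\int_\Delta\lambda_t\,dt$. Throughout, the law of $(\lambda^B,\lambda^H)$ is invariant and ergodic under the unit time shift, and $E\Lambda([0,1])<\infty$. Seasonal clocks are thus allowed.

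Let $P^\Lambda$ be the conditional law given the $\sigma$-algebra $\mathcal F^\Lambda$ of the clock. Under $P^\Lambda$, let $B$ be a Gaussian white noise with intensity $\lambda^B_tdt$. Let $\widetilde H$ be an independent compensated Poisson measure with intensity $\lambda^H_tdt\,\nu(dz)$. We set
$$
dM(t)=\sigma\,dB(t)+\int z\,\widetilde H(dt\,dz).
$$
Here $\sigma>0$, and $\nu$ is a nonzero measure on $(-1,\infty)\setminus\{0\}$ with $\int\big(z^2+\log^2(1+z)\big)\nu(dz)<\infty$. The filtration of the noise is $\mathbb F$, and its initial enlargement by $\mathcal F^\Lambda$ is $\mathbb G$.

For a finite union $\Delta$ of bounded intervals, let $\mathcal E(\Delta)>0$ be the terminal value of the stochastic exponential of $\int\mathbf 1_\Delta\,dM$. It is multiplicative over disjoint sets. Under $P^\Lambda$ the factors are independent and have mean one. The exponential formula gives
$$
E^\Lambda\sqrt{\mathcal E(\Delta)}\le e^{-\underline v\Lambda(\Delta)},\qquad E^\Lambda[\mathcal E(\Delta)\mathcal E(\Delta')]\le e^{\bar v\Lambda(\Delta\cap\Delta')}, \tag{2.1}
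$$
where
$$
\underline v=\min\Big\{\frac{\sigma^2}8,\ \frac12\int(\sqrt{1+z}-1)^2\nu(dz)\Big\},\qquad \bar v=\max\Big\{\sigma^2,\ \int z^2\nu(dz)\Big\}.
$$
If one of the two clocks vanishes, its entry may be omitted. For Gaussian noise we thus have $\underline v=\sigma^2/8$ and $\bar v=\sigma^2$.

The kernel $k\ge0$ has mass $m=\int_0^\infty k\in(0,\infty)$. We always assume the first of the following conditions. It is implied by the second.

**(K1)** $\int_0^\infty t^\eta k(t)\,dt<\infty$ for some $\eta\in(0,1]$.

**(K2)** $C^{-1}(1+t)^{-a}\le k(t)\le C(1+t)^{-a}$ for all $t\ge0$, where $a=1+\alpha>1$.

Under an auxiliary law $\mathbf P_s$, let $(\tau_\ell)_{\ell\ge0}$ be a subordinator started at $s$, with drift one and Lévy measure $k(t)dt$. We call its range $\mathcal R$ the *lineage*. It consists of *active* intervals, whose lengths are exponential with rate $m$, separated by *gaps* with density $k/m$. The parameter $\ell$ is the time spent active. The lineage starts afresh at every stopping time at which it is active. Bold symbols average over lineages only, and $\mathbf P=\mathbf P_0$.

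For $h\in\mathbb R$ and $s\le t$, define
$$
Z^h(s,t)=\mathbf E_s\big[e^{h|\mathcal R\cap(s,t]|}\,\mathcal E(\mathcal R\cap(s,t]);\ t\in\mathcal R\big],\qquad \chi^h_T=\int_0^TZ^h(0,t)\,dt.
$$
By restricting the lineage we obtain
$$
Z^h(s,t')\ge Z^h(s,t)Z^h(t,t'),\qquad Z^h(s,t)\ge e^{(h-m)(t-s)}\mathcal E((s,t]). \tag{2.2}
$$
Similarly, a prescribed gap $(t,s')$ joins two such factors with weight $k(s'-t)\,dt\,ds'$. With $\mathcal R_\ell=\mathcal R\cap(0,\tau_\ell]$, the substitution $t=\tau_\ell$ gives
$$
\chi^h_\infty=\int_0^\infty e^{h\ell}\,\mathbf E[\mathcal E(\mathcal R_\ell)]\,d\ell. \tag{2.3}
$$

**Lemma 2.1.** *For bounded $\mathbb G$-predictable $u\ge0$, equation (1.1) has a unique solution. It is positive, and*
$$
X(t)=X_0\,\mathbf E\Big[\exp\Big\{\int_{\mathcal R\cap(0,t]}(r_\infty-Ku-c_0X)\,ds\Big\}\mathcal E(\mathcal R\cap(0,t]);\ t\in\mathcal R\Big]. \tag{2.4}
$$
*Moreover, $t^{-1}\log Z^h(0,t)$ converges a.s. to a finite constant $\Gamma(h)$. Along the integers it also converges in $L^1$.*

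*Proof.* The drift of $X$ is $(r_\infty-m-Ku-c_0X)X+k*X$. By Itô's formula, $X(t)/\mathcal E((0,t])$ solves, path by path, an integro-differential equation with locally Lipschitz coefficients. Its solution is positive because $k\ge0$, and global because the quadratic term is nonpositive. Apply variation of constants with $k*X$ as the source, and iterate. The $n$-th term of the resulting series is the contribution to (2.4) of the lineages with $n$ gaps.

The clock together with the noise increments is a factor of the product of the clock shift and a Bernoulli shift, so it is ergodic. Our moment assumptions make $\sup_{0\le s\le t\le1}|\log\mathcal E((s,t])|$ integrable, and $EZ^h(0,t)\le e^{|h|t}$. By (2.2), Kingman's theorem applies along the integers. For $n\le t\le n+1$, use
$$
Z^h(0,n)Z^h(n,t)\le Z^h(0,t)\le Z^h(0,n+1)/Z^h(t,n+1)
$$
and the second inequality in (2.2). ∎

For $c_0=0$ and a constant effort, (2.4) reads $X(t)=X_0Z^h(0,t)$ with $h=r_\infty-Ku$. The total catch is then proportional to $\chi^h_\infty$.

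**Definition 2.2.** The *price of the noise* is $\pi=\sup\{h:\chi^h_\infty<\infty\text{ a.s.}\}$.

We have $\pi\ge0$, since $E\chi^h_\infty=1/|h|$ for $h<0$. We have $\pi<\infty$ by (2.2).

Put $\rho_h(t)=EZ^h(0,t)$ and $\rho(t)=\rho_0(t)=\mathbf P(t\in\mathcal R)$. The function $\rho$ is the resolvent of the critical deterministic equation: $\rho'=-m\rho+k*\rho$ and $\rho(0)=1$. The next estimates are of a classical kind; compare [12].

**Lemma 2.3.**

1. *We have $\rho(n)=e^{-o(n)}$. For each $h>0$ there are $c,f>0$ with $\rho_h(t)\ge ce^{ft}$.*
2. *Under (K2), $\rho(t)\ge c(1+t)^{-a}$. If $\alpha\ge1/2$, then $\rho\notin L^2$. If $\alpha<1/2$, then $\rho(t)\le Ct^{\alpha-1}$.*

*Proof.* For $h\ge0$, the function $\rho_h$ is supermultiplicative and at least $e^{-mt}$. Its Laplace transform at $z$ is $\int_0^\infty e^{(h-\Phi(z))\ell}d\ell$, where $\Phi(z)=z+\int(1-e^{-zt})k(t)\,dt$.

If $h>0$, the transform is infinite for small $z>0$. Hence $\rho_h(t)>1$ for some $t$, and the exponential bound follows. If $h=0$, we get $\int\rho=\infty$. Since $\rho(t)\le e^m\rho(\lceil t\rceil)$, also $\sum\rho(n)=\infty$, and Fekete's lemma gives $\rho(n)=e^{-o(n)}$.

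Assume (K2). Lineages with at most one gap give the lower bound. If $\alpha\ge1/2$, then $1/\Phi(z)\ge cz^{-1/2}$ near zero. The transform of an $L^2$ function is $o(z^{-1/2})$ there, so $\rho\notin L^2$.

If $\alpha<1/2$, then $\int_0^t\rho\le e/\Phi(1/t)\le Ct^\alpha$ for $t\ge1$. Differentiating the transform yields
$$
t\rho(t)=(\rho*\rho)(t)+\int_0^t(\rho*\rho)(t-s)\,sk(s)\,ds.
$$
Put $\bar\rho(t)=\sup_{s\ge t}\rho(s)$ and split the integral at $\epsilon t$, where $\epsilon\le1/2$. This gives
$$
\rho(t)\le C(t^{\alpha-1}+\epsilon^{1-\alpha})\bar\rho(t/4)+C\epsilon^{-\alpha}t^{\alpha-1}.
$$
For a small fixed $\epsilon$ and large $t$, we obtain $\bar\rho(t)\le\frac18\bar\rho(t/4)+Ct^{\alpha-1}$. Iteration proves the bound. ∎

We now turn to the clock. We call $[j,j+1]$ *cell* $j$ and put $\Lambda_j=\Lambda([j,j+1])$. For a set of integers $J=\{j_1<\dots<j_n\}$, let $\bar J$ be the union of its cells, and put
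$$
\Lambda_J=\sum_{j\in J}\Lambda_j,\qquad d(J)=\sum_{i=2}^n\log(j_i-j_{i-1}).
$$
Deleting a point increases $d$ by at most $\log2$. For $s>1$, summing over all sets with $n$ elements and a given minimum gives
$$
\sum_Je^{-sd(J)}=\zeta(s)^{n-1}, \tag{2.5}
$$
where $\zeta$ is the Riemann zeta function. For $x>0$ and a finite set of integers $U$, define
$$
S_x(U)=\max_{J\subset U}\big\{\Lambda_J/x-|J|-d(J)\big\}\ \ge0.
$$
This quantity increases with $U$. Also $S_x(U\cup U')\le S_x(U)+S_x(U')$ when $U$ lies to the left of $U'$.

**Definition 2.4.** Let
$$
b(x)=\liminf_{n\to\infty}\frac1n\inf\big\{d(U)+S_x(U):\ \min U=0,\ |U|=n\big\}.
$$
The *effective rate* of the clock is $\lambda_*=\inf\{x>0:b(x)=0\}$, with $\inf\emptyset=\infty$.

Thus $b(x)=0$ means that there are large sets of cells which are cheap to travel through and on which the clock behaves no worse than a constant rate $x$.

The function $b$ is nonincreasing, and $b(x)\le E\Lambda_0/x$ by the ergodic theorem. Adding the point $0$ to a set with minimum $1$ shows that $b(x)$ does not decrease under the shift. Hence $b(x)$ and $\lambda_*$ are a.s. constant. For a constant clock, $\lambda_*=\lambda$.

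**Theorem 2.5 (Harris criterion with time-change).** *Assume (K2).*

1. *If $\alpha\ge1/2$, then $\pi>0$ if and only if $\lambda_*>0$.*
2. *If $\alpha<1/2$, there are constants $0<c_k\le C_k<\infty$, depending only on $k$, such that*
$$
\bar v\lambda_*<c_k\ \Longrightarrow\ \pi=0,\qquad\qquad \underline v\lambda_*>C_k\ \Longrightarrow\ \pi>0.
$$
*In particular, $\varepsilon M$ has a positive price for every $\varepsilon\in(0,1]$ if and only if $\lambda_*=\infty$.*

The theorem follows from Lemma 2.3 and Theorems 3.3, 3.4 and 4.2.

## 3 Sufficient conditions for a positive price

In this section we assume $\lambda_*>0$ and fix $x\in(0,\lambda_*)$. Put $b=b(x)>0$ and $\delta=\min\{b/32,1/4\}$.

For an integer $L\ge3$, consider the windows $W_j=\{j,\dots,j+L-1\}$. We call $W_j$ *tame* if deleting at most $\delta L$ of its points leaves a set $W_j'$ with $S_x(W'_j)\le\delta L$. Otherwise it is *rough*. A rough window satisfies
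$$
S_x(W_j)>\delta L\qquad\text{and}\qquad\#\{i\in W_j:\Lambda_i>x\}>\delta L. \tag{3.1}
$$
Let $G$ be the set of $j\ge1$ for which $W_j$ is rough. Let $I_\ell$ be the set of integers in $\mathcal R_\ell$.

We use the following observation twice. Suppose that $\psi\ge0$, that $\psi(t)/t$ is nonincreasing, and that $\psi'(0)<\infty$. Set $\Psi_\ell=\psi'(0)\ell+\sum_{s\le\ell}\psi(\tau_s-\tau_{s-})$. For $t_0=0$ and points $t_1<\dots<t_n$ of $\mathcal R_\ell$, subadditivity and the exponential formula give
$$
\sum_{i=1}^n\psi(t_i-t_{i-1})\le\Psi_\ell,\qquad \mathbf Ee^{\eta\Psi_\ell}=\exp\Big\{\ell\Big(\eta\psi'(0)+\int(e^{\eta\psi}-1)k\,dt\Big)\Big\}. \tag{3.2}
$$

Our first step shows that a lineage cannot avoid the rough windows.

**Lemma 3.1.** *There are deterministic $\kappa,\theta_0,L_0>0$ such that, for $L\ge L_0$ and almost every clock,*
$$
\mathbf Ee^{-\theta|I_\ell\cap G|}\le Ce^{-\kappa\theta\ell},\qquad \ell\ge0,\quad 0\le\theta\le\theta_0.
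$$
*The constant $C$ may depend on $L$ and on the clock.*

*Proof.* Let $V$ be the union of the windows $W_j$ with $j\in I_\ell\setminus G$. A minimal subcover covers each point at most twice, so it has at most $2|V|/L$ members. Delete from $V$ the points of $W_j\setminus W'_j$ for each member of the subcover, and add the point $0$. The resulting set $U$ satisfies
$$
|U|\ge|V|/2,\qquad d(U)\le d(V\cup\{0\})+2\delta|V|,\qquad S_x(U)\le\Lambda_0/x+2\delta|V|.
$$
For the last bound, split $U\setminus\{0\}$ into consecutive pieces, one inside each $W'_j$ of the subcover.

By the definition of $b$, we have $d(U)+S_x(U)\ge b|U|/2-C$, with $C$ independent of $U$. Therefore
$$
|I_\ell\setminus G|\le|V|\le\frac8b\,d(V\cup\{0\})+C.
$$
Take $\psi(t)=t(\log L)/L$ for $t\le L$, and $\psi(t)=\log t$ for $t\ge L$. A hole in $V$ can occur only between successive points of $I_\ell\setminus G$ that are more than $L$ apart. Hence (3.2) gives $d(V\cup\{0\})\le\log L+\Psi_\ell$.

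With $\theta_0=\eta b/16$, the Cauchy–Schwarz inequality now yields
$$
\mathbf Ee^{-\theta_0|I_\ell\cap G|}\le C\big(\mathbf Ee^{-2\theta_0|I_\ell|}\big)^{1/2}\big(\mathbf Ee^{\eta\Psi_\ell}\big)^{1/2}.
$$
Every unit of active time without a gap contains an integer. So $|I_\ell|$ dominates a binomial variable with parameters $\lfloor\ell\rfloor$ and $e^{-m}$, and the first expectation decays exponentially at a rate independent of $L$.

The exponential rate of the second expectation tends to zero as $L\to\infty$. This follows from (3.2) by dominated convergence, using $\psi(t)\le1+\log^+t$ and (K1). The claim follows for $\theta=\theta_0$, and Jensen's inequality gives it for smaller $\theta$. ∎

We attach to every cell an independent uniform variable, regarded as part of the noise in that cell. For a fixed clock, we define the *size-biased law* $\widetilde P_j$ in two steps. First sample $\mathcal R$ from $\mathbf P_j$. Then sample the cells independently, giving cell $i$ the density $\mathcal E(\mathcal R\cap(i,i+1])$ with respect to $P^\Lambda$.

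**Proposition 3.2.** *Suppose that, along a sequence $L\to\infty$, there are deterministic numbers $A$ and $q\le1$ such that $qA^\eta/L\to\infty$ and the following holds. For almost every clock and every $j\in G$, some event $D_j$ determined by the cells of $W_j$ satisfies*
$$
P^\Lambda(D_j)\le1/A,\qquad\widetilde P_j(D_j)\ge q.
$$
*Then $\pi>0$.*

*Proof.* Fix a clock and a large $L$ in the sequence. Set $D_j=\emptyset$ for $j\notin G$, and put
$$
\mathcal N=\frac1L\sum_{j\in I_\ell}\mathbf 1_{D_j},\qquad Q=\frac q{2L}|I_\ell\cap G|.
$$

*Step 1: under $\widetilde P_0$ the lineage meets many of the events.* Let $\mathcal H_j$ be generated by $\mathcal R\cap[0,j]$ and the cells $i<j$. The event $\{j\in I_\ell\cap G\}$ belongs to $\mathcal H_j$, and $D_j\in\mathcal H_{j+L}$. On the former event the future has law $\widetilde P_j$, so
$$
\widetilde E_0[\exp(-\mathbf 1_{D_j})\mid\mathcal H_j]\le1-(1-e^{-1})q\le e^{-q/2}.
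$$
Along each residue class modulo $L$, the partial products of $\exp(q/2-\mathbf 1_{D_j})$ over $j\in I_\ell\cap G$ therefore form a supermartingale. Fatou's lemma, followed by Jensen's inequality over the $L$ classes, gives
$$
\widetilde E_0e^{Q-\mathcal N}\le1. \tag{3.3}
$$

*Step 2: under $P^\Lambda$ this requires long gaps.* Put $R=A/6\ge1$ and $\psi(t)=\log(1+t/R)$. For one residue class, consider
$$
\sum_{n\ge0}\ \sum_{0<j_1<\dots<j_n}\ \prod_{i=1}^n\mathbf 1_{D_{j_i}}\,e^{1-2\psi(j_i-j_{i-1})},\qquad j_0=0,
$$
where $j_1,\dots,j_n$ range over the class. The events in a class are independent, and $\sum_{i\ge1}e^{-2\psi(i)}\le R$. So the $P^\Lambda$-expectation of this sum is at most $\sum_n(eR/A)^n\le2$.

Let $\Xi$ be the largest of these sums over the $L$ classes. It is a.s. finite and does not depend on the lineage. In each sum, retain only the term indexed by those $j\in I_\ell$ in the class for which $D_j$ occurs. By (3.2), for all lineages and all $\ell$,
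$$
\mathcal N\le\log\Xi+2\Psi_\ell. \tag{3.4}
$$
Since $(1+t/R)^\eta-1\le(t/R)^\eta$, we also have $\mathbf Ee^{\eta\Psi_\ell}\le\exp(C_1A^{-\eta}\ell)$. The constant $C_1$ depends only on $k$ and $\eta$.

*Step 3: conclusion.* Let $\mathcal N'$ be the part of $\mathcal N$ with $j+L\le\tau_\ell$. Then $\mathcal N-1\le\mathcal N'\le\mathcal N$. Given the lineage, $\mathcal N'$ depends only on cells inside $[0,\tau_\ell]$. Put $\theta=\eta/4$. By (3.4),
$$
\mathbf E[\mathcal E(\mathcal R_\ell)]\le\Xi^\theta V_\ell,\qquad\text{where }V_\ell=\mathbf E\big[\mathcal E(\mathcal R_\ell)e^{\theta(2\Psi_\ell-\mathcal N')}\big].
$$
Apply Hölder's inequality with weights $\theta,\frac12,\theta$, whose sum is at most one. By (3.3) and Lemma 3.1,
$$
\begin{aligned}
E^\Lambda V_\ell&\le e\,\widetilde E_0\big[e^{\theta(Q-\mathcal N)}e^{2\theta\Psi_\ell}e^{-\theta Q}\big]\\
&\le e\,\big(\mathbf Ee^{\eta\Psi_\ell}\big)^{1/2}\big(\mathbf Ee^{-Q}\big)^\theta\le Ce^{-h_L\ell},\qquad h_L=\frac{\eta\kappa q}{8L}-C_1A^{-\eta}.
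\end{aligned}
$$
The number $h_L$ is deterministic, and it is positive for large $L$ in the sequence. By (2.3), $\chi^h_\infty<\infty$ a.s. for every $h<h_L$. ∎

We now construct the events $D_j$, using each part of (3.1) in turn.

**Theorem 3.3 (Price due to the memory).** *Assume (K1). If $\rho\notin L^2$ and $\lambda_*>0$, then $\pi>0$.*

*Proof.* Put $\epsilon=\eta/8$. Call a block of $n$ consecutive cells *noisy* if at least $\delta n/2$ of them have $\Lambda_i>x$. Consider a noisy block, which we label $[0,n]$, and write $Z=Z^0(0,n)$.

*Step 1: reduction to independent signs.* Put $\mathcal E_i=\mathcal E((i,i+1])$ and $\phi_i=\mathbf 1_{\{\mathcal E_i>1\}}-P^\Lambda(\mathcal E_i>1)$. Use the uniform variable in cell $i$ to draw $\xi_i\in\{-1,1\}$ with conditional mean $\phi_i$. Under $P^\Lambda$ the $\xi_i$ are independent fair signs. Let
$$
a_i(\mathcal R)=E^\Lambda\big[\mathcal E(\mathcal R\cap(i,i+1])\,\phi_i\big].
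$$
The variable $\mathcal E_i$ is the product of $\mathcal E(\mathcal R\cap(i,i+1])$ and an independent positive factor. Thus $a_i$ is the covariance of two increasing functions of one random variable, and $a_i\ge0$. If the lineage covers cell $i$ and $\Lambda_i>x$, then (2.1) gives
$$
a_i=1-E^\Lambda[\mathcal E_i\wedge1]\ge1-e^{-\underline vx}=:a_*.
$$

Let $\bar Z=E^\Lambda[Z\mid\xi_0,\dots,\xi_{n-1}]$. Its Walsh coefficient at a set $J$ is $\mathbf E[\prod_{i\in J}a_i(\mathcal R);\,n\in\mathcal R]$. Bonami's inequality [8] states that $\|F\|_{1+\epsilon}^2\ge\sum_J\epsilon^{|J|}\widehat F(J)^2$ for functions $F$ of independent fair signs and $0<\epsilon\le1$. Consequently, with two independent lineages,
$$
\|\bar Z\|^2_{1+\epsilon}\ge\mathbf E^{\otimes2}\Big[\prod_{i<n}\big(1+\epsilon a_i(\mathcal R)a_i(\mathcal R')\big);\ n\in\mathcal R\cap\mathcal R'\Big]. \tag{3.5}
$$

*Step 2: the right side of (3.5) grows exponentially.* The integers in $\mathcal R\cap\mathcal R'$ form a renewal set $\mathcal I$. It is recurrent, because $\rho\notin L^2$ implies $\sum\rho(j)^2=\infty$. Its step law $p$ has $p(1)>0$.

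Put $Y_i=\mathbf 1_{\{i,i+1\in\mathcal I\}}$. Given $\mathcal I$, both lineages cover cell $i$ with probability at least $e^{-2m}Y_i$. By conditional Jensen, the right side of (3.5) is at least
$$
\mathbf E^{\otimes2}\big[e^{\sum_{i<n}\beta_iY_i};\ n\in\mathcal I\big],\qquad\beta_i=\beta\mathbf 1_{\{\Lambda_i>x\}},\quad\beta=e^{-2m}\log(1+\epsilon a_*^2).
$$
Put $\bar\beta=\beta\delta/2$, so that $\sum_{i<n}(\beta_i-\bar\beta)\ge0$. By recurrence, there is $f>0$ for which $p^f(j)=p(j)\exp(\bar\beta\mathbf 1_{\{j=1\}}-fj)$ is a probability law. This law is aperiodic with finite mean, so its renewal probabilities $g_j$ converge to a positive limit.

Changing the step law to $p^f$ and applying Jensen's inequality given $n\in\mathcal I$, we obtain the lower bound
$$
e^{fn}g_n\exp\Big\{p^f(1)\sum_{i<n}(\beta_i-\bar\beta)\frac{g_i\,g_{n-1-i}}{g_n}\Big\}\ge e^{fn-o(n)}.
$$
The error is uniform over noisy blocks. Thus $E^\Lambda\bar Z^{1+\epsilon}\ge e^{fn/4}$ for large $n$.

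*Step 3: a burst in one block.* For large $n$ there is a level $y$, depending on the block, such that
$$
e^{fn/8}\le y\le2^n,\qquad E^\Lambda[Z;\bar Z\ge y]\ge y^{-2\epsilon},\qquad P^\Lambda(\bar Z\ge y)\le1/y. \tag{3.6}
$$
Indeed, $E^\Lambda\bar Z\le1$. If the middle inequality failed for all $y\ge e^{fn/8}$, then
$$
E^\Lambda\bar Z^{1+\epsilon}=\int_0^\infty\epsilon y^{\epsilon-1}E^\Lambda[Z;\bar Z\ge y]\,dy\le e^{fn/8}+1,
$$
contrary to Step 2. The remaining assertions follow from $\bar Z\le2^nE^\Lambda\bar Z$ and Markov's inequality.

*Step 4: a common level.* Put $\gamma=f\delta/16$. Using Lemma 2.3, fix $n$ so large that (3.6) holds and $\rho(n)\ge e^{-\epsilon\gamma n}$. Let $L$ be a multiple of $n$, and divide a rough window into blocks of length $n$. By (3.1), at least $\delta L/(2n)$ of these blocks are noisy.

Select noisy blocks one at a time until the product of their levels first reaches $e^{\gamma L}$. By (3.6) this happens, and the product is then at most $2^ne^{\gamma L}$. Let $D_j$ be the intersection of the events $\{\bar Z\ge y\}$ of the selected blocks. Then $P^\Lambda(D_j)\le e^{-\gamma L}$. Requiring the lineage to be active at every block endpoint gives, for large $L$,
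$$
\widetilde P_j(D_j)\ge(2^ne^{\gamma L})^{-2\epsilon}\rho(n)^{L/n}\ge e^{-\eta\gamma L/2}.
$$
Proposition 3.2 applies with $A=e^{\gamma L}$ and $q=A^{-\eta/2}$. ∎

**Theorem 3.4 (Price due to the clock).** *Assume (K2). There is a constant $C_k$, depending only on $k$, such that $\underline v\lambda_*>C_k$ implies $\pi>0$.*

*Proof.* By (3.1), a rough window contains a set $J$ with $\Lambda_J/x\ge|J|+d(J)+\delta L$. Give the first point of $J$ weight one. Give every other point weight one plus the logarithm of the distance to its predecessor.

Cut $J$ into consecutive pieces, closing a piece as soon as its weight reaches $\delta L$. There are at most $1+(|J|+d(J))/(\delta L)$ pieces. Hence one piece $J'$ satisfies
$$
\Lambda_{J'}\ge x\delta L,\qquad|J'|+d(J')\le\delta L+1+\log L.
$$
Let $D_j=\{\mathcal E(\bar J')\ge1\}$ and $A=e^{\underline vx\delta L}$. By (2.1), both $P^\Lambda(D_j)$ and $E^\Lambda[\mathcal E(\bar J');D_j^c]$ are at most $1/A$. For large $L$, the lower bound on $\rho$ in Lemma 2.3 now gives
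$$
\widetilde P_j(D_j)\ge\tfrac12\mathbf P_j(\bar J'\subset\mathcal R)\ge\tfrac12L^{-a}(ce^{-m})^{|J'|}e^{-ad(J')}\ge L^{-C}e^{-C_2\delta L}.
$$
Here $C$ and $C_2$ depend only on $k$. Proposition 3.2 applies whenever $\eta\underline vx>C_2$. Take $\eta=\min\{\alpha/2,1\}$ and $C_k=C_2/\eta$, and choose $x$ between $C_k/\underline v$ and $\lambda_*$. ∎

## 4 Necessary conditions for a positive price

For an integer $N\ge1$, put $\Sigma^h_N=\iint_{0\le s\le t\le N}Z^h(s,t)\,ds\,dt$. We start with a rare-stretch bound that needs no independence.

**Lemma 4.1.** *Assume (K2) and $\Gamma(h)\le0$. Then $P(\Sigma^h_N\ge y)\le CNy^{-1/a}$ for all $N$ and all $y>0$.*

*Proof.* Suppose that $p=P(\Sigma^h_N\ge y)>0$. Call the block $[iN,(i+1)N]$ good if the corresponding shift of $\Sigma^h_N$ is at least $y$. Let $1\le i_1<i_2<\cdots$ be the good indices, and put $i_0=0$. By Birkhoff's theorem, their density exists and has mean $p$. So, with positive probability, $\lim i_n/n\le1/p$.

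Keep only the lineages that leave the initial block by a gap into block $i_1$, leave that block by a gap into block $i_2$, and so on. By (K2) and the inequality between arithmetic and geometric means,
$$
\chi^h_{(i_n+1)N}\ge\chi^h_N\prod_{j=1}^n\frac{cy}{(3N(i_j-i_{j-1}))^{a}}\ge\chi^h_N\Big(\frac{cy}{(3Ni_n/n)^a}\Big)^n.
$$
Since $\Gamma(h)\le0$, the left side cannot grow exponentially. Hence $cy\le(3N/p)^a$. ∎

**Theorem 4.2.** *Assume (K2). If $\lambda_*=0$, then $\pi=0$. If $\alpha<1/2$, there is $c_k>0$, depending only on $k$, such that $\bar v\lambda_*<c_k$ implies $\pi=0$.*

*Proof.* It suffices to show that $\Gamma(h)>0$ for every $h>0$. Suppose instead that $\Gamma(h)\le0$. Put $h_0=h/(10a)$, and choose $f>0$ with $\rho_{h_0}(t)\ge ce^{ft}$.

Choose $x>\lambda_*$, with $\bar vx\le f/4$ in the first case and $\bar vx\le c_k$ in the second. Then $b(x)=0$. For almost every clock there is therefore a sequence of sets $U$ with
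$$
\min U=0,\qquad n=|U|\to\infty,\qquad d(U)+S_x(U)=o(n).
$$
Put $N=1+\max U$, and note that $N\le ne^{d(U)}=e^{o(n)}$.

*Step 1: lineages confined to $\bar U$.* Under a law $\mathbf Q$, choose $s$ uniformly in $[0,\frac12]$, choose $t$ uniformly in $[N-\frac12,N]$, and sample $\mathcal R$ from $\mathbf P_s$. Put $\Delta=\mathcal R\cap(s,t]$ and $\Omega_U=\{t\in\mathcal R,\ \Delta\subset\bar U\}$.

The set $\bar U$ has at most $1+2d(U)$ components. Require the lineage to enter each component within distance $\frac12$ of its left end, and to leave it within distance $\frac12$ of its right end. By (K2),
$$
\mathbf Q\big[e^{h_0|\Delta|};\Omega_U\big]\ge e^{fn-C(1+d(U))}=e^{fn-o(n)}.
$$
On $\Omega_U$ we have $|\Delta|\le n$. So, for large $n$, there is an integer $\ell\le n$ such that the event $\Omega'=\Omega_U\cap\{\ell-1<|\Delta|\le\ell\}$ satisfies $e^{h_0\ell}\mathbf Q(\Omega')\ge e^{fn/2}$. In particular,
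$$
h_0\ell\ge fn/2,\qquad\mathbf Q(\Omega')\ge e^{-h_0\ell},\qquad N\le N_\ell:=\lceil e^{h_0\ell}\rceil. \tag{4.1}
$$

*Step 2: the second moment.* Let $V=\mathbf Q[\mathcal E(\Delta);\Omega']$. Then $E^\Lambda V=\mathbf Q(\Omega')$, and (2.1) gives
$$
E^\Lambda V^2\le\mathcal M:=\mathbf Q^{\otimes2}\big[e^{\bar v\Lambda(\mathcal R\cap\mathcal R'\cap\bar U)}\big].
$$
We claim that $\mathcal M\le e^{fn/2}$ for large $n$. In the first case this follows from $\Lambda_U\le x(n+d(U)+S_x(U))$.

In the second case, put $\gamma=\frac12-\alpha$. Let $\mathcal J$ be the set of $j\in U$ for which both lineages meet $[j,j+1)$. A lineage that meets $[j,j+1)$ is active at $j+1$ with probability at least $e^{-m}$. So a lineage started at $s'\in[i,i+1)$, with $i<j$, meets $[j,j+1)$ with probability at most
$$
e^m\rho(j+1-s')\le C(j-i)^{\alpha-1}.
$$
By regeneration, $\mathbf Q^{\otimes2}(J\subset\mathcal J)\le C_3^{|J|}e^{-(1+2\gamma)d(J)}$, where $C_3\ge1$ depends only on $k$.

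Set $w=(2C_3e^\gamma\zeta(1+\gamma))^{-1}$ and $c_k=\gamma w$. By convexity, $e^{\bar v\Lambda_j}-1\le we^{\gamma\Lambda_j/x}$. For $J\subset U$ we also have $\Lambda_J/x\le S_x(U)+|J|+d(J)$. Using (2.5), we find
$$
\mathcal M\le\sum_{J\subset U}\mathbf Q^{\otimes2}(J\subset\mathcal J)\prod_{j\in J}(e^{\bar v\Lambda_j}-1)\le1+ne^{\gamma S_x(U)}\sum_{i\ge1}2^{-i}=e^{o(n)}.
$$
This proves the claim.

*Step 3: conclusion.* The Paley–Zygmund inequality and (4.1) give $P^\Lambda(V\ge\frac12e^{-h_0\ell})\ge\frac14e^{-3h_0\ell}$. Moreover, $\Sigma^h_{N_\ell}\ge\frac14e^{h(\ell-1)}V$. Thus, for almost every clock,
$$
e^{3h_0\ell}P^\Lambda\big(\Sigma^h_{N_\ell}\ge e^{h\ell/2}\big)\ge\tfrac14\quad\text{for infinitely many integers }\ell.
$$
By Lemma 4.1, the left side has expectation at most $Ce^{4h_0\ell-h\ell/(2a)}=Ce^{-h_0\ell}$. This is summable in $\ell$, a contradiction. ∎

This completes the proof of Theorem 2.5.

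**Remark 4.3.** The condition $\rho\notin L^2$ in Theorem 3.3 is sharp under (K1) alone. Suppose that $\lambda$ is bounded and that $\beta=\bar v\|\lambda\|_\infty$ satisfies $\beta\|\rho\|_2^2<1$. The variables $\mathbf E[\mathcal E(\mathcal R_\ell)]$ have mean one and second moment at most
$$
\mathbf E^{\otimes2}e^{\beta|\mathcal R\cap\mathcal R'|}=\sum_{n\ge0}\big(\beta\|\rho\|_2^2\big)^n<\infty.
$$
Their Cesàro averages therefore cannot tend to zero a.s., and (2.3) gives $\pi=0$. Hence, for a bounded clock with $\lambda_*>0$, noise of every strength has a positive price if and only if $\rho\notin L^2$.

We also need to know that the threshold for a finite total catch is the threshold for exponential growth. For independent environments, a result of this type is due to Mourrat [19].

**Proposition 4.4.** *Under (K2), $\Gamma(h)>0$ for every $h>\pi$.*

*Proof.* We show that $\Gamma(h')\le0$ and $h<h'$ imply $\chi^h_\infty<\infty$ a.s. Let $N$ run over the powers of two.

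By Lemma 4.1 and the Borel–Cantelli lemma, $\Sigma^{h'}_N\le N^{a+o(1)}$ a.s. The same bound holds for the double integral over $[-1,N]$. That integral dominates $\chi^{h'}_N\int_{-1}^0Z^{h'}(s,0)\,ds$, so $\chi^{h'}_N\le N^{a+o(1)}$.

For $h''<\min\{h,0\}$ we have $E\Sigma^{h''}_N\le N/|h''|$, and hence $\Sigma^{h''}_N\le N^{1+o(1)}$. The map $h\mapsto\log\Sigma^h_N$ is convex and $a>1$. Therefore $\Sigma^h_N\le N^{a-2c}$ eventually, for some $c\in(0,1)$.

Fix $0<\epsilon<c/a$, and split the lineages contributing to $\chi^h_{2N}-\chi^h_N$ into three classes.

- Those with a gap longer than $N^{1-\epsilon}$ contribute at most $CN^{-a(1-\epsilon)}\chi^h_{2N}\Sigma^h_{2N}$. This is eventually at most $N^{-c}\chi^h_{2N}$.
- Those with active time at least $N^{\epsilon/2}$ contribute at most $e^{-(h'-h)N^{\epsilon/2}}\chi^{h'}_{2N}$.
- For large $N$, the others have at least $N^\epsilon/2$ gaps within active time $N^{\epsilon/2}$. By the Poisson tail bound, their expected contribution is at most $\exp(CN^{\epsilon/2}-N^\epsilon/2)$.

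Thus $(1-N^{-c})\chi^h_{2N}\le\chi^h_N+e_N$ eventually, where $\sum_Ne_N<\infty$ a.s. It follows that $\chi^h_N$ is bounded. ∎

## 5 The criterion in optimal harvesting

Let $c_0>0$ and fix a maximal effort $\bar u>0$. Let $\mathcal A^{\mathbb F}$ and $\mathcal A^{\mathbb G}$ be the sets of $[0,\bar u]$-valued controls that are predictable for $\mathbb F$ and $\mathbb G$, respectively. The long-run counterpart of the performance functional in [11] is
$$
\mathcal Y(u)=\liminf_{T\to\infty}\frac1TE\int_0^Tu(t)X(t)\,dt.
$$

**Theorem 5.1.** *Assume (K2).*

1. *A constant effort $u>0$ with $Ku<r_\infty-\pi$ has $\mathcal Y(u)\ge u\,\Gamma(r_\infty-Ku)/c_0>0$.*
2. *A constant effort with $Ku>r_\infty-\pi$ has an a.s. finite total catch, and $\mathcal Y(u)=0$. If $r_\infty<\pi$, the same holds for every $u\in\mathcal A^{\mathbb G}$.*

*Hence the optimal yields over $\mathcal A^{\mathbb F}$ and $\mathcal A^{\mathbb G}$ are both positive if $r_\infty>\pi$, and both zero if $r_\infty<\pi$.*

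*Proof.* Since $r\le r_\infty$, equation (1.1) gives
$$
X(T)+\frac{c_0}2\int_0^TX^2dt\le X_0+CT+\int_0^TX(t-)\,dM(t).
$$
The local martingale on the right is bounded below on bounded time intervals, so it is a supermartingale. The left side therefore has expectation at most $X_0+CT$.

For the first assertion, put $h=r_\infty-Ku$. By (2.4),
$$
c_0\int_0^nX\,dt\ge\log Z^h(0,n)-\log\big(1+X(n)/X_0\big).
$$
The last logarithm has expectation $O(\log n)$. Now apply Lemma 2.1 and Proposition 4.4.

For the second assertion, (2.4) gives $X(t)\le X_0Z^h(0,t)$ for some $h<\pi$. So $\int_0^\infty X\,dt<\infty$ a.s. The averages $T^{-1}\int_0^TX\,dt$, $T\ge1$, are bounded in $L^2$, and hence their means tend to zero. ∎

We make no assertion about the boundary value $r_\infty=\pi$. To apply the criterion, it remains to estimate $\lambda_*$.

**Proposition 5.2.**

1. *Suppose that $y>0$, $0<\kappa\le1$, and $E\exp(-\#\{j\in U:\Lambda_j>y\})\le e^{-\kappa|U|}$ for all finite $U$. Then $\lambda_*\ge y/(1+\log(3/\kappa))$.*
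2. *If $\theta>0$ and $Ee^{\theta\Lambda_J}\le e^{|J|}$ for all finite $J$, then $\lambda_*\le2/\theta$.*
3. *If $\limsup_nn^{-1}\log P(\Lambda([0,n])\le\epsilon n)=0$ for every $\epsilon>0$, then $\lambda_*=0$.*

*Proof.* (1) Put $J=\{j\in U:\Lambda_j>y\}$ and choose $s$ with $\zeta(s)\le e^{\kappa/4}$. By (2.5), Markov's inequality and Borel–Cantelli, the following holds a.s. for large $n$: every $U$ with $\min U=0$ and $|U|=n$ satisfies $|J|+sd(U)\ge\kappa n/2$.

Suppose that $b(x)=0$, and take sets with $d(U)+S_x(U)=o(n)$. Then $|J|\ge\kappa n/3$ eventually. A sum of $i$ positive integers is at most $i$ times their product, so Jensen's inequality gives $d(J)\le d(U)+|J|\log(n/|J|)$. Consequently,
$$
o(n)=d(U)+S_x(U)\ge|J|\big(y/x-1-\log(3/\kappa)\big).
$$
The last factor must be nonpositive.

(2) Take $x=2/\theta$ and $U=\{0,\dots,n-1\}$. By (2.5),
$$
Ee^{2S_x(U)}\le1+n\sum_{i\ge1}e^{-i}\zeta(2)^{i-1}=O(n).
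$$
So $S_x(U)=O(\log n)$ a.s., and $b(x)=0$.

(3) Choose $n$ with $\log n\le\epsilon n$ and $P(\Lambda([0,n])\le\epsilon n)\ge e^{-\epsilon n}$. With positive probability, the blocks $[in,(i+1)n]$ of clock mass at most $\epsilon n$ have density at least $e^{-\epsilon n}$.

On this event, let $U$ consist of $0$ and the cells of the first $j$ such blocks. Jensen's inequality gives $d(U)\le2\epsilon nj+o(j)$, and $S_x(U)\le\Lambda_U/x$. Since $b(x)$ is a.s. constant, $b(x)\le2\epsilon+\epsilon/x$. Let $\epsilon\to0$. ∎

In the following examples, $\lambda^B$ and $\lambda^H$ are fixed fractions of $\lambda$. The first example includes the Ornstein–Uhlenbeck clocks of Barndorff-Nielsen and Shephard [4].

**Corollary 5.3.**

1. *Let $\lambda_t=\int_{-\infty}^tg(t-s)\,d\mathcal L_s$. Here $g\ge0$, $0<\|g\|_1<\infty$, and $\mathcal L$ is a nonzero subordinator with finite mean. Then $\lambda_*>0$. Moreover, $\lambda_*<\infty$ if and only if $\mathcal L_1$ has a finite exponential moment.*
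2. *Let $\lambda_t=e^{Y_t}$. Here $Y$ is a continuous stationary Gaussian process whose covariance satisfies $R\ge0$, $R(0)>0$ and $R(t)\to0$. Then $\lambda_*=\infty$ if $\int_0^\infty R<\infty$, and $\lambda_*=0$ otherwise.*

*Proof.* Both clocks are ergodic and integrable.

(1) Extend $g$ by zero. The function $s\mapsto\int_0^1g(t-s)\,dt$ is continuous and not identically zero. So the $\Lambda_j$ dominate independent copies of $\xi=c\mathcal L_{t_0}$, for some $c,t_0>0$. Proposition 5.2(1) applies with $\kappa=P(\xi>y)/2$ whenever this is positive. It gives $\lambda_*>0$. Taking the supremum over $y$, it gives $\lambda_*=\infty$ if $\xi$ has no exponential moment.

Conversely, let $\varphi(\theta)=\log Ee^{\theta\mathcal L_1}$ be finite near zero. We have $\Lambda_J=\int F\,d\mathcal L$, where $0\le F\le\|g\|_1$ and $\int F=\|g\|_1|J|$. By convexity,
$$
\log Ee^{\theta\Lambda_J}=\int\varphi(\theta F(s))\,ds\le|J|\,\varphi(\theta\|g\|_1).
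$$
Proposition 5.2(2) applies for small $\theta$.

(2) Suppose first that $R$ is integrable. Put $\bar Y_j=\int_j^{j+1}Y_t\,dt$, so that $\Lambda_j\ge e^{\bar Y_j}$. The decoupling inequality of [17] states that a stationary Gaussian sequence with $p=\sum_{j\in\mathbb Z}|\mathrm{Corr}(\bar Y_0,\bar Y_j)|<\infty$ satisfies
$$
\Big|E\prod_{j\in U}F(\bar Y_j)\Big|\le\|F(\bar Y_0)\|_p^{|U|}
$$
for bounded measurable $F$. So Proposition 5.2(1) applies with $\kappa=P(\bar Y_0>\log y)/(2p)$. Since $\log(1/\kappa)=O(\log^2y)$ as $y\to\infty$, we get $\lambda_*=\infty$.

Now suppose that $I(t)=\int_0^tR\to\infty$. Fix $\epsilon,z>0$, and tilt the law by the normalized density $\exp\{-zI(n/2)^{-1}\int_0^nY_t\,dt\}$. This lowers the mean of $Y$ by at least $z$ throughout $[0,n]$. If $z$ is large enough, the event $\{\Lambda([0,n])\le\epsilon n\}$ then has tilted probability at least $1/2$.

The relative entropy of the tilt is at most $z^2nI(n)/I(n/2)^2$. As $I$ grows at most linearly, $I(n)\le3I(n/2)$ for infinitely many powers of two. Along these the entropy is $o(n)$, so the event has original probability $e^{-o(n)}$ by the entropy inequality. Apply Proposition 5.2(3). ∎

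Under (K2), the two kinds of lognormal clock lead to opposite conclusions. If $R$ is not integrable, every positive constant effort with $Ku<r_\infty$ has a positive long-run yield, however strong the noise. If $R$ is integrable, every noise strictly lowers the critical effort. A stock with $0<r_\infty<\pi$, which is viable without noise, then has zero long-run yield even for a harvester who knows the whole clock in advance.

## References

1. K. S. Alexander, The effect of disorder on polymer depinning transitions, *Comm. Math. Phys.* 279 (2008).
2. L. H. R. Alvarez E. and A. Hening, Optimal sustainable harvesting of populations in random environments, arXiv:1807.02464.
3. J. A. D. Appleby and K. Krol, Long memory in a linear stochastic Volterra differential equation, arXiv:1009.1304.
4. O. E. Barndorff-Nielsen and N. Shephard, Non-Gaussian Ornstein–Uhlenbeck-based models and some of their uses in financial economics, *J. Roy. Statist. Soc. B* 63 (2001).
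5. Q. Berger, Pinning model in random correlated environment: appearance of an infinite disorder regime, arXiv:1303.2990.
6. Q. Berger and H. Lacoin, Pinning on a defect line: characterization of marginal disorder relevance and sharp asymptotics for the critical point shift, arXiv:1503.07315.
7. T. Bodineau and G. Giacomin, On the localization transition of random copolymers near selective interfaces, *J. Stat. Phys.* 117 (2004).
8. A. Bonami, Étude des coefficients de Fourier des fonctions de $L^p(G)$, *Ann. Inst. Fourier* 20 (1970).
9. D. Cheliotis, Y. Chino and J. Poisat, The random pinning model with correlated disorder given by a renewal set, arXiv:1709.06899.
10. B. Derrida, G. Giacomin, H. Lacoin and F. L. Toninelli, Fractional moment bounds and disorder relevance for pinning models, *Comm. Math. Phys.* 287 (2009).
11. G. Di Nunno and M. Giordano, Stochastic Volterra equations with time-changed Lévy noise and maximum principles, arXiv:2011.07341.
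12. R. A. Doney, One-sided local large deviation and renewal theorems in the case of infinite mean, *Probab. Theory Related Fields* 107 (1997).
13. G. Giacomin, H. Lacoin and F. L. Toninelli, Marginal relevance of disorder for pinning models, arXiv:0811.0723.
14. A. Hening, D. H. Nguyen, S. C. Ungureanu and T. K. Wong, Asymptotic harvesting of populations in random environments, arXiv:1710.01221.
15. S. Junk and H. Lacoin, Strong disorder and very strong disorder are equivalent for directed polymers, preprint (2024).
16. S. Junk and H. Lacoin, Coincidence of critical points for directed polymers for general environments and random walks, arXiv:2502.04113.
17. A. Klein, L. J. Landau and D. S. Shucker, Decoupling inequalities for stationary Gaussian processes, *Ann. Probab.* 10 (1982).
18. H. Lacoin and J. Sohier, Disorder relevance without Harris criterion: the case of pinning model with $\gamma$-stable environment, *Electron. J. Probab.* 22 (2017).
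19. J.-C. Mourrat, On the delocalized phase of the random pinning model, *Séminaire de Probabilités XLIV* (2012).
20. J. Poisat, Random pinning model with finite range correlations: disorder relevant regime, arXiv:1111.2476.
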